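# On the Collapse of Multicalibration Gradient Boosting on Fresh Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration gradient boosting refines a predictor by fitting weak learners that receive the current prediction as a feature. Its known population guarantee deteriorates with the number of rounds because all rounds share one sample. We ask whether the algorithm can safely run indefinitely when every round receives a fresh batch of $n$ points, and we show that it cannot. For input-dependent temperature scaling with continuous features and noisy labels, the predictor almost surely becomes no better than a fair coin, at every batch size and even when it starts from the Bayes predictor. For general smooth weak learners, we derive a differential equation that describes how sampling noise moves the iterates along the set of multicalibrated predictors. With four bounded weak learners and step size $\eta$, this drift erases the Bayes predictor within $6n/\eta^2$ rounds, while the multicalibration error stays at $O(\sqrt{\log n/n})$. We then show that a midpoint update with a rebalanced oracle makes the drift beneficial, for every distribution. The loss no longer grows on this time scale, and the iterates also become multicalibrated with respect to all Wronskians of pairs of weak learners, which the algorithm never evaluates.

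## 1 Introduction

Multicalibration asks that the residuals of a predictor be uncorrelated with a family of tests, which may depend on both the features and the prediction (Hébert-Johnson et al., 2018). Multicalibration gradient boosting pursues this goal by repeatedly fitting a correction to the current predictor, with the current prediction as an input to the correction (Jin et al., 2025; Tax et al., 2026).

Haimovich et al. (2026) analyze this procedure as a dynamical system. They prove that its empirical multicalibration error vanishes, up to a floor set by the accuracy of the boosting oracle, and that the loss rises in each round by at most the oracle's error. They also bound the population error. That bound calls for early stopping, because a long run can overfit the sample on which all rounds are trained.

**Errors with and without Feedback.** In classical least-squares boosting over a fixed dictionary, oracle errors do not add up. An error lies in the span of the dictionary, and every later round removes a fraction $\eta$ of it. With feedback, an error changes the predictions and therefore the span. A second-order part of it can fall outside the new span, where the tests do not detect it and the next round does not remove it. For an oracle that fits a batch of $n$ points, this part has size $1/n$, and its mean need not be zero.

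This raises a question that, to our knowledge, has not been studied: if every round uses fresh data, so that there is no shared sample to overfit, is it safe to keep running the algorithm? The question arises whenever a deployed model is recalibrated again and again on new data. It also arises when each round subsamples a fixed training set.

In this paper, we show that the answer is no, identify the mechanism, and reverse it. First, a single weak learner of the form $u\,h(x)$ can destroy all predictive power, at every batch size and from every starting point (Theorem 4.1). Second, for general smooth weak learners, the iterates follow an explicit deterministic flow on the time scale of $n$ rounds (Theorem 4.2). The Bayes predictor need not be a rest point of this flow (Corollary 4.3), and the flow can carry it to the trivial predictor through multicalibrated predictors only (Theorem 4.4). Third, two changes to the algorithm make the noise useful. The modified algorithm acquires multicalibration guarantees beyond its own class of weak learners, and it learns targets on which the noiseless algorithm never moves (Section 5).

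## 2 Related Work

**Multicalibration via Boosting.** The closest work is Haimovich et al. (2026), whose framework we use. Their loss bound allows oracle errors to accumulate but does not say whether they do. Ye and Li (2026) characterize the limit of multicalibration boosting as a Bregman projection and justify a stopping rule. Globus-Harris and Livni Navon (2026) prove multicalibration and sample complexity bounds for feature-augmented boosting that halts when the loss stops improving. Our results are consistent with these, and show that a safeguard such as stopping is needed even without sample reuse. Optimal sample complexities are attained by different algorithms (Collina et al., 2026; Noarov and Roth, 2026) and are not our subject.

**Noise-Induced Drift.** Small noise produces a slow drift along an attracting manifold of equilibria (Katzenberger, 1991). This principle underlies analyses of noisy gradient descent near a manifold of minimizers (Blanc et al., 2020; Li et al., 2022; Shalova et al., 2024), and Theorem 4.2 follows it. In those analyses, the loss is constant on the manifold. Here the manifold consists of multicalibrated predictors, and the population loss on it can range from optimal to trivial. Shrinkage by multiplicative noise, which drives Theorem 4.1, is known for overparameterized networks (HaoChen et al., 2021; Chen et al., 2023). The model collapse of Shumailov et al. (2024) is caused by training on generated data, whereas all of our data come from the true distribution.

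**Noise under Nonholonomic Constraints.** Noise and non-integrable constraints can combine to produce directed motion (Hochgerner and Ratiu, 2012). Stratonovich feedback can also steer a finite-dimensional control system to a Gibbs distribution (see Elamvazhuthi, 2026). Section 5 is in this spirit. Its midpoint rule is the usual discrete counterpart of Stratonovich integration, and its preconditioner comes from Berndt et al. (1974) and Ahn et al. (2012). Our guarantee is a finite-time bound at a fixed step size, with constants that do not depend on the distribution.

## 3 Preliminaries and Problem Setup

**Multicalibration and Notation.** Let $(x,y)\sim D$ and $q(x)=\mathbb E[y\mid x]$. The loss $L$ is either the log-loss, with $y\in\{0,1\}$ and $\phi$ the sigmoid, or the squared loss $\frac12(y-f)^2$, with bounded $y$ and $\phi$ the identity. The population loss is $V(f)=\mathbb E\,L(y,f(x))$. The Bayes predictor $f^*$ satisfies $\phi(f^*)=q$.

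The $p$ weak learners form a vector $b(x,u)\in\mathbb R^p$, where $u$ is the prediction feature. For a predictor $f$, write
$$b_f(x)=b(x,f(x)),\qquad b'_f(x)=\partial_ub(x,f(x)),\qquad r_f=y-\phi(f(x)).$$
The multicalibration error is $\mathcal E(f)=\mathbb E[r_fb_f]$, and $f$ is multicalibrated if $\mathcal E(f)=0$. Unmarked norms are Euclidean or spectral. A hat denotes an average over the current batch.

**Boosting on Fresh Batches.** We study the algorithm of Haimovich et al. (2026), with unit rescaling weights and a new batch in every round.

> **Algorithm 1.** Input: $f_0$, step size $\eta\in(0,1]$, batch size $n$, coefficient bound $B_\theta>0$. For $t=0,1,\dots$:
>
> 1. Draw $n$ independent points from $D$, independently of the past.
> 2. Choose $\theta_t$ to minimize $\widehat V_t(\theta)=\frac1n\sum_iL\big(y_i,f_t(x_i)+\theta^\top b_{f_t}(x_i)\big)$ over $\|\theta\|\le B_\theta$.
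> 3. Set $f_{t+1}=f_t+\eta\,\theta_t^\top b_{f_t}$.

If $D$ is the empirical distribution of a training set, this is their algorithm with an inexact oracle that subsamples with replacement. We also consider replacing step 3 by the *midpoint update*
$$f_{t+1}(x)=f_t(x)+\eta\,\theta_t^\top b\Big(x,\;f_t(x)+\tfrac\eta2\,\theta_t^\top b_{f_t}(x)\Big).\tag{1}$$

**The Set of Multicalibrated Predictors.** Most of our results use the following assumption.

**(S) Smooth weak learners.** The function $b(x,\cdot)$ is twice continuously differentiable, and $\|b\|,\|\partial_ub\|,\|\partial_u^2b\|\le B$ everywhere.

Let $c_f=\phi'(f)b_f-r_fb'_f$. Under (S), uniformly over bounded sets of predictors,
$$\mathcal E(f+v)=\mathcal E(f)-\mathbb E[c_fv]+O(\|v\|_\infty^2).\tag{2}$$
Define the following $p\times p$ matrices, all of which depend on $f$:
$$G=\mathbb E[\phi'(f)b_fb_f^\top],\qquad C=\mathbb E[r_f^2b_fb_f^\top],\qquad J=\mathbb E[c_fb_f^\top],\qquad \Phi=I-\eta G^{-1}J.$$
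We call a bounded predictor *regular* if $G$ is positive definite and $\Phi$ has spectral radius less than one. For a multicalibrated predictor, this says that the linearized noiseless algorithm removes small multicalibration errors geometrically. At a regular predictor, $J$ is invertible, and we set
$$\Pi_fv=v-b_f^\top J^{-1}\mathbb E[c_fv].$$
This projection annihilates the weak learners and fixes every direction that leaves $\mathcal E$ unchanged to first order.

## 4 Main Results

We first prove collapse for a specific family of weak learners and then describe the general mechanism. The proofs are in Appendix A.

**Proof Techniques and What Is New.** Averaging over a fast variable, as in Theorem 4.2, is a classical method. We carry it out directly because our step size is fixed and our state space is infinite-dimensional. The arguments specific to this paper are: (i) a concavity argument that turns the quadratic variation of the coefficients into a lower bound on the loss; (ii) an explicit stable curve of multicalibrated predictors from the Bayes predictor to the trivial one; and (iii) for Section 5, a Lyapunov function built from a polar decomposition, which needs no stability assumption.

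### 4.1 Collapse at Every Batch Size

Weak learners of the form $u\,h(x)$ rescale the logit by a factor that depends on the input. Recall that the constant prediction $1/2$ has log-loss $\log2$.

**Theorem 4.1 (Collapse).** *Consider Algorithm 1 with the log-loss, $B_\theta=1/2$ and $b(x,u)=u\,h(x)$. Assume that $\|h(x)\|\le1$, that $h(x)$ has a bounded density on $\mathbb R^p$, that $\gamma\le q(x)\le1-\gamma$ for some $\gamma>0$, and that $f_0(x)\ne0$ almost surely. Then, for every $n\ge1$ and $\eta\in(0,1]$:*

1. *Almost surely, $\liminf_{T\to\infty}V(f_T)\ge\log2$.*
2. *If $1/R\le|f_0|\le R$, then for every $T\ge1$, with probability at least $1-e^{-cT}$,*
$$V(f_T)\ge\log2-\frac K\eta\sqrt{\frac nT}.$$

*The constants $c,K>0$ depend only on $p$, $\gamma$, $R$ and the bound on the density.*

The theorem covers $p=1$ and $f_0=f^*$. Increasing the batch size or decreasing the step size only postpones the collapse.

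*Proof idea.* The function $\log(f_T/f_0)$ is concave in $h(x)$, with curvature of order at least $\eta^2\sum_t\|\theta_t\|^2$ in some direction. Label noise forces this quantity to grow at least like $\eta^2T/n$. A sharply concave function takes moderate values only on a thin set. Hence almost all logits become either negligible or huge, and neither kind predicts noisy labels well.

### 4.2 Where Do the Predictions Go?

At a regular predictor $f$, let $\Sigma$ be the unique solution of
$$\Sigma-\Phi\Sigma\Phi^\top=\eta^2G^{-1}CG^{-1}.\tag{3}$$
Set $\Xi_0=(I-\Phi)\Sigma$ and $\Xi_1=\frac12(\Xi_0-\Xi_0^\top)$. The *drift* is
$$\mathcal D_\mu(f)=-\Pi_f\big[b_f'^\top\,\Xi_\mu\,b_f\big],\tag{4}$$
where $\mu=0$ refers to Algorithm 1 and $\mu=1$ to its variant with the midpoint update.

The drift is locally Lipschitz in the supremum norm. The equation $\dot F=\mathcal D_\mu(F)$ therefore has a unique local solution from every regular predictor. Since $\mathbb E[c_f\Pi_fv]=0$ for every $v$, the error $\mathcal E$ is constant along solutions.

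**Theorem 4.2 (Drift Law).** *Assume (S), with either loss. Let $f_0$ be multicalibrated, and let $F(s)$, $0\le s\le S$, be a curve of regular predictors with $F(0)=f_0$ and $\dot F=\mathcal D_\mu(F)$. There is a constant $K$ such that, with probability tending to one as $n\to\infty$, for all $t\le Sn$,*
$$\|f_t-F(t/n)\|_\infty\le K\frac{\log^{5/2}n}{\sqrt n},\qquad\|\mathcal E(f_t)\|\le K\sqrt{\frac{\log n}n}.$$

In particular, a regular multicalibrated predictor barely moves in $o(n)$ rounds. The drift is simplest at the Bayes predictor.

**Corollary 4.3 (Drift at the Bayes Predictor).** *Assume (S), and let $f^*$ be bounded with $G(f^*)$ positive definite. With all matrices evaluated at $f^*$, define*
$$\ell(x,u)=b(x,u)^\top G^{-1}CG^{-1}b(x,u).$$
*Then $f^*$ is regular, and*
$$\mathcal D_0(f^*)=-\frac{\eta^2}{2(2-\eta)}\,\Pi_{f^*}\big[\partial_u\ell(\cdot,f^*(\cdot))\big],\qquad\mathcal D_1(f^*)=0.$$
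*If Algorithm 1 starts at $f^*$, then for small $s>0$ the excess loss after $\lfloor sn\rfloor$ rounds converges in probability to*
$$\tfrac12s^2\,\mathbb E\big[\phi'(f^*)\mathcal D_0(f^*)^2\big]+O(s^3).$$

The quantity $\ell(x,u)/n$ is the asymptotic variance of the fitted correction at $(x,u)$. Each prediction thus moves toward values at which its correction is less noisy, subject to the multicalibration constraints. The Bayes predictor is at rest exactly when $\partial_u\ell(\cdot,f^*(\cdot))$ lies in the span of $b_{f^*}$. This always holds without feedback, since then $\partial_u\ell=0$.

**Two Overlapping Groups.** The criterion already fails for group-wise Platt scaling. Let the cells $A\setminus A'$, $A'\setminus A$ and $A\cap A'$ each have probability $1/3$, with $f^*=\pm\log3$ equally likely in each cell. This is the empirical distribution of a training set of 24 points. Take the weak learners $1_A$, $1_{A'}$, $u1_A$ and $u1_{A'}$, smoothly truncated for large $|u|$.

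Here $C=G$ is block diagonal, and its slope block is proportional to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Listing values by cell, $\partial_u\ell$ is a positive multiple of $(1,1,1)f^*$. Projecting out $(1,0,1)f^*$ and $(0,1,1)f^*$ shows that the drift is a positive multiple of $(-1,-1,1)f^*$. The model becomes overconfident on the intersection and underconfident elsewhere.

### 4.3 Collapse While Remaining Multicalibrated

The weak learners in Theorem 4.1 are unbounded and have no intercept. The next result shows that collapse requires neither property, and that monitoring the multicalibration error does not reveal it.

Let $x_1$ be uniform on $[-1,1]$, let $x_2$ be an independent uniform sign, and let $f^*(x)=x_2$. Take the factorized class
$$b(x,u)=\big(1,\;x_1,\;\iota(u),\;x_1\iota(u)\big),\tag{5}$$
where $\iota$ is smooth and compactly supported, with $\iota(u)=u$ on $[-5,5]$.

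**Theorem 4.4 (Collapse in $O(n)$ Rounds).** *Run Algorithm 1 on this instance with the log-loss, $f_0=f^*$, any $B_\theta>0$ and any $\eta\in(0,1]$. For every $\tau>0$, there are $S<6/\eta^2$ and $K$ such that, for $T=\lfloor Sn\rfloor$ and with probability tending to one,*
$$\mathbb E_x|f_T(x)|\le\tau,\qquad\max_{t\le T}\|f_t\|_\infty\le5,\qquad\max_{t\le T}\|\mathcal E(f_t)\|\le K\sqrt{\frac{\log n}n}.$$

The instance does not depend on $n$. It satisfies conditions (G1)–(G3) of Haimovich et al. (2026): the initial predictor is fixed, the weak learners are bounded and Lipschitz, and the coefficients are bounded. With the midpoint update, by contrast, Theorem 4.2 and Corollary 4.3 keep the iterates within $o(1)$ of $f^*$ for $Sn$ rounds, for every fixed $S$.

### 4.4 Hard-Split Trees on a Fixed Training Set

In Haimovich et al. (2026), smoothness of the weak learners is the favorable case. For the accumulation of errors on a finite training set, hard splits behave better.

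**Proposition 4.5 (No Accumulation for Hard Splits).** *Fix a training set with label vector $\mathbf y$, and suppose that each $b(x_i,\cdot)$ takes finitely many values. Let $f_{t+1}=f_t+\eta\theta_t^\top b_{f_t}$, where $\theta_t$ minimizes $\frac12\|\mathbf y-f_t-\theta^\top b_{f_t}\|^2$ over $\mathbb R^p$ up to an additive error $\epsilon$. Then, for all $T$,*
$$\|\mathbf y-f_T\|\le\|\mathbf y-f_0\|+K\sqrt\epsilon,$$
*where $K$ depends only on $\eta$, the weak learners and the training features.*

This is a short consequence of a theorem of Güntürk and Thao (2019). The two-group example, with the squared loss and noise of constant variance, shows that no such bound holds for smooth weak learners.

## 5 Reversing the Drift

The midpoint update leaves only the antisymmetric part of $\Xi_0$ in (4). The remaining drift is a projected combination of the *Wronskians* $b_j\,\partial_ub_k-b_k\,\partial_ub_j$, which are the Lie brackets of the weak learners viewed as vector fields in $u$. The multicalibration errors with respect to these functions form the matrix
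$$\mathcal W(f)=\mathbb E\big[r_f(b_fb_f'^\top-b'_fb_f^\top)\big]=J-J^\top.$$

To make the remaining drift point downhill, we match the preconditioner to the noise. Fix $\rho>0$ and replace step 2 of Algorithm 1 by the *balanced oracle*
$$\theta_t=\big(\widehat C(f_t)+\rho I\big)^{-1}\Big(\widehat{\mathcal E}(f_t)+\sqrt{\rho/n}\;\omega_t\Big),\tag{6}$$
where the $\omega_t$ are independent and uniform on $\{-1,1\}^p$. This is a ridge-regularized Newton step with squared residuals in place of Hessian weights. The random signs supply the noise that corresponds to the ridge.

**Theorem 5.1 (Noise Enforces Additional Multicalibration).** *Consider the log-loss under (S), with the oracle (6), the update (1), and $\eta\le\rho/(10B^2)$. There are constants $K$ and $n_0$, depending only on $p,B,\rho,\eta$, such that for every $D$, every $f_0$ of finite loss, every $n\ge n_0$ and every $T\ge1$:*

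1. *The loss satisfies $\mathbb EV(f_T)\le V(f_0)+n^{-3/4}+KTn^{-9/8}$.*
2. *The multicalibration error satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\mathcal E(f_t)\|^2\le K\Big(\frac{V(f_0)}T+\frac1n\Big).$$
3. *The multicalibration error with respect to the Wronskians satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\mathcal W(f_t)\|_F^2\le K\Big(\frac{n\,(V(f_0)+1)}T+n^{-1/8}\Big).$$

The theorem assumes no regularity, strong convexity or diversity of the weak learners. By part 1, the expected loss rises by at most $O(n^{-1/8})$ during the $O(n)$ rounds in which Algorithm 1 can collapse. Part 3 has no counterpart for the noiseless algorithm, which stops wherever $\mathcal E=0$.

*Proof idea.* Noise changes the loss by order $1/n$ per round. We subtract from $V$ a quadratic form in $\mathcal E$ that accounts for the fluctuation around the multicalibrated set. To leading order in $\eta$, the expected decrease of what remains is at least a multiple of the nuclear norm of a normalized $J$ minus its trace. This difference is nonnegative and controls $\|J-J^\top\|_F^2$ (Appendix B).

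**Corollary 5.2 (Learning Interactions).** *Let the weak learners be $h_j(x)\cos u$, $h_j(x)\sin u$ and $h_j(x)\phi(u)$, for bounded functions $h_1=1,h_2,\dots,h_m$. Suppose that $q$ is a linear combination of the products $h_jh_k$. Under the conditions of Theorem 5.1,*
$$\frac1T\sum_{t<T}\mathbb E\big(q(x)-\phi(f_t(x))\big)^2=O\Big(\sqrt{n/T}+n^{-1/16}\Big).$$

For example, let $x_1,x_2$ be independent uniform signs, $h=(1,x_1,x_2)$, and $q=\frac12+\frac14x_1x_2$. The predictor $f_0=0$ is exactly multicalibrated, so the algorithm with an exact population oracle never moves. The algorithm of Theorem 5.1, with the same weak learners, approaches the Bayes predictor on average as $n\to\infty$ and $T/n\to\infty$.

## 6 Conclusion

Fresh data do not make long runs of multicalibration gradient boosting safe. The algorithm enforces $p$ constraints on the predictor, and sampling noise moves the predictor systematically in the directions that these constraints leave free. We computed this motion and showed that it can erase a perfect model in $O(n)$ rounds. With a midpoint update and a balanced oracle, the same noise instead enforces further multicalibration constraints.

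**Limitations and Future Work.** Our results are theoretical, and we report no experiments. They concern horizons comparable to the batch size, so they bear on repeated recalibration and small batches rather than on a few rounds over a very large dataset. The drift law applies only while the trajectory is regular. We do not claim that the exponent $1/8$ in Theorem 5.1 is optimal, and its loss bound is informative only for $T=o(n^{9/8})$. We do not know whether longer runs enforce multicalibration for iterated brackets, or whether hard-split trees can collapse when the features are continuous.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.1

*Overview.* We first bound $\sum_t\|\theta_t\|^2$ from below. We then show that every sequence of coefficients for which this sum is large gives a poor predictor.

**The Coefficients Do Not Die Out.** The iterates are
$$f_T(x)=f_0(x)\,e^{\Gamma_T(h(x))},\qquad\Gamma_T(a)=\sum_{t<T}\log(1+\eta\theta_t^\top a),\quad\|a\|\le1.$$
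Fix $t$, and condition on the earlier batches and on the features of batch $t$. The vectors $b_i=f_t(x_i)h(x_i)$ are almost surely nonzero. Let $\nu^2=\frac1n\sum_i\|b_i\|^2$.

For $\|\theta\|\le1/2$, we have $|f_t(x_i)+\theta^\top b_i|\ge|f_t(x_i)|/2$. Since $\phi'(u)\le e^{-|u|}$ and $|u|e^{-|u|/2}\le1$,
$$\|\nabla^2\widehat V_t(\theta)\|\le\frac1n\sum_ie^{-|f_t(x_i)|/2}\|b_i\|^2\le\frac1n\sum_i\|b_i\|\le\nu.$$
Either $\|\theta_t\|=1/2$, or $\nabla\widehat V_t(\theta_t)=0$ and hence $\|\widehat{\mathcal E}(f_t)\|\le\nu\|\theta_t\|$. With $X=\sqrt n\,\widehat{\mathcal E}(f_t)/\nu$, this gives
$$\|\theta_t\|^2\ge\min\{1/4,\ \|X\|^2/n\}.$$

Write $X=m+\sum_i(y_i-q(x_i))a_i$, where $m$ is the conditional mean and $a_i=b_i/(\nu\sqrt n)$. Since $\sum_i\|a_i\|^2=1$, independence gives
$$\mathbb E\|X\|^2\ge\|m\|^2+\gamma/2,\qquad\mathbb E\|X\|^4\le8\|m\|^4+24.$$
By the Paley–Zygmund inequality, $\|X\|^2\ge\gamma/4$ with probability at least $\pi_0=\gamma^2/384$. The number of rounds $t<T$ with $\|\theta_t\|^2\ge\gamma/(4n)$ therefore stochastically dominates a binomial variable with parameters $T$ and $\pi_0$. By the Chernoff bound, with probability at least $1-e^{-\pi_0T/8}$,
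$$\sum_{t<T}\|\theta_t\|^2\ge\frac{\pi_0\gamma}8\cdot\frac Tn.\tag{7}$$

**Moderate Multipliers Are Rare.** On the unit ball,
$$\nabla^2\Gamma_T\preceq-\tfrac49\eta^2\sum_{t<T}\theta_t\theta_t^\top.$$
Hence some coordinate $j$ satisfies $\partial_j^2\Gamma_T\le-v_T$ throughout the ball, where $v_T=\frac{4\eta^2}{9p}\sum_{t<T}\|\theta_t\|^2$.

A function of one variable with second derivative at most $-v_T$ has at most two monotone pieces. Within a piece, it changes by at least $v_Tl^2/2$ over any interval of length $l$. It therefore lies in a given unit interval on a set of length at most $2\sqrt{2/v_T}$. By Fubini's theorem and the density bound, for every $z\in\mathbb R$,
$$\mathbb P_x\big(\Gamma_T(h(x))\in[z-1,z]\big)\le K/\sqrt{v_T}.\tag{8}$$

**The Loss.** At any $x$, the expected loss of the logit $u$ is at least $\gamma|u|$. By convexity, it is also at least $\log2-|u|/2$. Its improvement over $\log2$ is thus at most $\min\{1,|u|\}\,1\{|u|\le1/\gamma\}$. For every $R\ge1$, it follows that
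$$\log2-V(f_T)\le\mathbb P\big(|f_0|\notin[1/R,R]\big)+R\,\mathbb E_x\Big[e^{\Gamma_T}1\{\Gamma_T\le\log(R/\gamma)\}\Big].$$
Summing (8) over $z=\log(R/\gamma)-k$, $k=0,1,\dots$, with weights $e^z$, bounds the last term by $2KR^2/(\gamma\sqrt{v_T})$. Together with (7), this proves part 2.

By (7) and the Borel–Cantelli lemma, $v_T\to\infty$ almost surely. Letting $T\to\infty$ and then $R\to\infty$ proves part 1. ∎

### A.2 Proof of Theorem 4.2

*Overview.* We split $f_t$ into a fast displacement $z_t\in\mathbb R^p$ along the weak learners and a slow part $\bar f_t$. The increments of $\bar f_t$ are quadratic in the fast variables. We replace these quadratic terms by their averages and apply Gronwall's inequality.

**Setting.** Let $\varepsilon=\sqrt{\log n/n}$ with $n$ large. A subscript $t$ denotes evaluation at $f_t$. Constants do not depend on $n$ or $t$, and functions of $x$ are measured in the supremum norm.

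Under (S), the maps $f\mapsto b_f,b'_f,c_f,G,C,J$ are Lipschitz on bounded sets. The pairs $(G,J)$ along $F$ form a compact subset of the open set of regular pairs. Hence there is $\varrho>0$ such that, within distance $2\varrho$ of the curve, all of the following are bounded and Lipschitz in $f$: $G^{-1}$, $J^{-1}$, $\Sigma$, $\mathcal D_\mu$, and the inverses of the linear maps $Y\mapsto Y-\Phi Y\Phi^\top$ and $Y\mapsto Y-\Phi^\top Y\Phi$.

Let $\sigma$ be the smaller of $\lfloor Sn\rfloor$ and the first $t$ with $\|f_t-F(t/n)\|_\infty>\varrho$. Put
$$\xi_t=\widehat{\mathcal E}_t-\mathcal E_t,\qquad\delta_t=\eta\theta_t,\qquad z_t=-J_t^{-1}\mathcal E_t,\qquad\bar f_t=f_t-z_t^\top b_t.$$
By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ we have $\|\xi_t\|+\|\widehat G_t-G_t\|=O(\varepsilon)$ for all $t<\sigma$. We work on this event.

**The Fast Variable.** Let $t<\sigma$, and suppose that $z_t$ is small. At $\theta=0$, the convex function $\widehat V_t$ has gradient $J_tz_t-\xi_t$ and uniformly positive definite Hessian $\widehat G_t$. Its third derivatives are bounded. Its minimizer is therefore interior, and the first-order condition gives
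$$\delta_t=\eta G_t^{-1}(\xi_t-J_tz_t)+O(\|z_t\|^2+\varepsilon^2).$$
Both updates satisfy
$$f_{t+1}-f_t=\delta_t^\top b_t+\tfrac\mu2(\delta_t^\top b'_t)(\delta_t^\top b_t)+O(\|\delta_t\|^3).\tag{9}$$
By (2), $\mathcal E_{t+1}=\mathcal E_t-J_t\delta_t+O(\|\delta_t\|^2)$. Consequently,
$$z_{t+1}=z_t+\delta_t+O(\|z_t\|^2+\varepsilon^2)=\Phi_tz_t+\eta G_t^{-1}\xi_t+O(\|z_t\|^2+\varepsilon^2).\tag{10}$$

The norms $|z|_f=\big(\sum_{k\ge0}\|\Phi(f)^kz\|^2\big)^{1/2}$ are uniformly equivalent to the Euclidean norm and Lipschitz in $f$. Since $|\Phi(f)z|_f^2=|z|_f^2-\|z\|^2$, the matrix $\Phi(f)$ contracts $|\cdot|_f$ by a uniform factor $\kappa<1$. Thus $a_t=|z_t|_{f_t}$ satisfies
$$a_{t+1}\le\kappa a_t+K\varepsilon+Ka_t^2,\qquad a_0=0.$$
By induction, $a_t\le K_1\varepsilon$ for all $t\le\sigma$, where $K_1=2K/(1-\kappa)$. Hence $z_t$ and $\mathcal E_t$ are $O(\varepsilon)$ for $t\le\sigma$, and $\delta_t=O(\varepsilon)$ for $t<\sigma$. In particular, $f_t$ and $\bar f_t$ stay within $2\varrho$ of the curve for $t\le\sigma$.

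**The Slow Variable.** Let $X_t=(z_{t+1}-\frac\mu2\delta_t)\delta_t^\top$. Using (9) and $b_{t+1}-b_t=b'_t\,\delta_t^\top b_t+O(\varepsilon^2)$, we obtain
$$\bar f_{t+1}-\bar f_t=(\delta_t+z_t-z_{t+1})^\top b_t-b_t'^\top X_tb_t+O(\varepsilon^3).$$
By (10), this increment is $O(\varepsilon^2)$. Define $\mathcal L_f[X]=-\Pi_f[b_f'^\top Xb_f]$. Since $\Pi_t$ annihilates the weak learners,
$$\Pi_t(\bar f_{t+1}-\bar f_t)=\mathcal L_{f_t}[X_t]+O(\varepsilon^3).$$

For the complementary component, let $e_t=\mathcal E(\bar f_t)$. By (2) and the definition of $z_t$, we have $e_t=O(\varepsilon^2)$. Applying (2) at $\bar f_t$, where $c_{\bar f_t}=c_t+O(\varepsilon)$, gives
$$(I-\Pi_t)(\bar f_{t+1}-\bar f_t)=-b_t^\top J_t^{-1}(e_{t+1}-e_t)+O(\varepsilon^3).$$
The factor $b_t^\top J_t^{-1}$ changes by $O(\varepsilon)$ per round. Summation by parts therefore bounds the partial sums of this expression by $O(n\varepsilon^3)$. Since $\bar f_0=f_0$, we conclude that, for $T\le\sigma$,
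$$\bar f_T-f_0=\sum_{t<T}\mathcal L_{f_t}[X_t]+O(n\varepsilon^3).\tag{11}$$

**Averaging.** For sequences of matrices, write $Y_t\simeq Y'_t$ if the difference is a sum of terms of three kinds:

1. a term of size $O(\varepsilon^3)$;
2. an increment $Z_{t+1}-Z_t$ with $Z_t=O(\varepsilon^2)$;
3. a martingale difference with conditional second moment $O(\varepsilon^4)$.

We multiply the martingale differences by the indicator of $\{t<\sigma,\ a_t\le K_1\varepsilon\}$, which is determined by the past and changes nothing on our event. By Kolmogorov's maximal inequality, their partial sums are at most $n\varepsilon^3$, except with probability $O(1/\log n)$. Partial sums of the other two kinds are also $O(n\varepsilon^3)$.

The relation $\simeq$ is preserved by linear maps $A_t$ that are bounded Lipschitz functions of $f_t$. For terms of the second kind, this follows from $A_t(Z_{t+1}-Z_t)=A_{t+1}Z_{t+1}-A_tZ_t+O(\varepsilon^3)$.

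Given the past, $\xi_t$ has mean zero, covariance $(C_t-\mathcal E_t\mathcal E_t^\top)/n$ and fourth moment $O(n^{-2})$. By (10),
$$z_tz_t^\top\simeq z_{t+1}z_{t+1}^\top\simeq\Phi_tz_tz_t^\top\Phi_t^\top+\frac{\eta^2}nG_t^{-1}C_tG_t^{-1}.$$
Inverting $Y\mapsto Y-\Phi_tY\Phi_t^\top$ and using (3) gives $z_tz_t^\top\simeq\Sigma_t/n$. Using (10) again,
$$z_{t+1}\delta_t^\top\simeq z_{t+1}z_{t+1}^\top-z_{t+1}z_t^\top\simeq(I-\Phi_t)z_tz_t^\top\simeq\Xi_0(f_t)/n.$$
Expanding $z_tz_t^\top\simeq(z_{t+1}-\delta_t)(z_{t+1}-\delta_t)^\top$ gives $\delta_t\delta_t^\top\simeq z_{t+1}\delta_t^\top+\delta_tz_{t+1}^\top$. Hence $X_t\simeq\Xi_\mu(f_t)/n$.

**Conclusion.** Consider the sum $\sum_{t<T}\mathcal L_{f_t}[X_t-\Xi_\mu(f_t)/n]$. Replacing $\mathcal L_{f_t}$ by $\mathcal L_{\bar f_t}$ changes it by $O(n\varepsilon^3)$. The operators $\mathcal L_{\bar f_t}$ have total variation $O(n\varepsilon^2)$, so summation by parts bounds the sum by $O(n^2\varepsilon^5)$. By (11), for all $T\le\sigma$,
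$$f_T=f_0+\frac1n\sum_{t<T}\mathcal D_\mu(f_t)+O(n^2\varepsilon^5).$$
The sequence $F(t/n)$ satisfies the same relation with error $O(1/n)$. Gronwall's inequality gives
$$\|f_T-F(T/n)\|_\infty=O(n^2\varepsilon^5)=O\big(n^{-1/2}\log^{5/2}n\big).$$
This is smaller than $\varrho$ at $T=\sigma$, so $\sigma=\lfloor Sn\rfloor$. ∎

### A.3 Proof of Corollary 4.3

At $f^*$, the residual has conditional mean zero. Hence $\mathcal E=0$, $J=G$ and $\Phi=(1-\eta)I$, so $f^*$ is regular. Equation (3) gives
$$\Xi_0=\frac{\eta^2}{2-\eta}\,G^{-1}CG^{-1}.$$
This matrix is symmetric, and both formulas for the drift follow. Finally, $F(s)=f^*+s\mathcal D_0(f^*)+O(s^2)$, and
$$V(f^*+v)-V(f^*)=\tfrac12\mathbb E[\phi'(f^*)v^2]+O(\|v\|_\infty^3).$$
Theorem 4.2 completes the proof. ∎

### A.4 Proof of Theorem 4.4

*Overview.* We construct a curve of multicalibrated predictors with a Gaussian profile of shrinking width. We check that they are regular, that the drift is tangent to the curve, and that the flow traverses the curve in finite time.

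**The Curve.** For $v\ge0$, let $F_v(x)=x_2w(x_1)$ with $w(x_1)=\alpha e^{-vx_1^2/2}$, where $\alpha=\alpha(v)$ solves
$$\mathbb E\Big[e^{-vx_1^2/2}\big(\phi(\alpha e^{-vx_1^2/2})-\phi(1)\big)\Big]=0.\tag{12}$$
The left side has positive derivative in $\alpha$ and is nonpositive at $\alpha=1$. Also, $\alpha(0)=1$, so $F_0=f^*$.

For $v>0$ and $\alpha=4$, the left side has the sign of
$$\mathbb E\big[\phi(4e^{-Z^2/2})\,\big|\,|Z|\le\sqrt v\big]-\phi(1),$$
where $Z$ is standard normal. The conditional probability of $|Z|\le1$ is at least $0.68$, and $\phi(4e^{-1/2})>0.9$. The conditional expectation is therefore at least $0.68\cdot0.9+0.32\cdot0.5=0.772>\phi(1)$.

Thus $\alpha(v)\in[1,4)$ exists and is unique, and it is smooth by the implicit function theorem. Since $|F_v|<4$, the truncation in (5) is inactive.

**Multicalibration.** At $F_v$, we have
$$b_f=(1,\,x_1,\,x_2w,\,x_1x_2w),\qquad b'_f=(0,0,1,x_1),\qquad\mathbb E[r_f\mid x]=x_2\big(\phi(1)-\phi(w)\big).$$
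Both $\phi'(F_v)$ and $\mathbb E[r_f^2\mid x]=\phi'(1)+(\phi(1)-\phi(w))^2$ depend only on $|x_1|$. The functions $1,x_1,x_2,x_1x_2$ are orthogonal under every weight that depends only on $|x_1|$. Hence $G$, $C$ and $J$ are diagonal, and only the third coordinate of $\mathcal E(F_v)$ can be nonzero.

Let $k=w\,(\phi(w)-\phi(1))$. The third coordinate equals $-\mathbb Ek$, which vanishes by (12).

**Regularity.** The diagonal entries of $G$ are positive, and
$$J_{11}=G_{11},\qquad J_{22}=G_{22},\qquad J_{33}=G_{33}+\mathbb Ek=G_{33},\qquad J_{44}=G_{44}+\mathbb E[x_1^2k].$$
For $v=0$, we have $k=0$. For $v>0$, the function $w$ is strictly decreasing in $|x_1|$ and $\mathbb Ek=0$. So there is $a\in(0,1)$ such that $k>0$ for $|x_1|<a$ and $k<0$ for $|x_1|>a$. It follows that $\mathbb E[x_1^2k]=\mathbb E[(x_1^2-a^2)k]\le0$.

Moreover, $k'(x_1)=-vx_1\,(w^2\phi'(w)+k)$. Integrating by parts and using $\int_0^1k=0$,
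$$J_{44}=\int_0^1x_1^2\big(w^2\phi'(w)+k\big)\,dx_1=-\frac1v\int_0^1x_1k'(x_1)\,dx_1=-\frac{k(1)}v>0.$$
Thus $\Phi$ is diagonal with entries in $[1-\eta,1)$, and every $F_v$ is regular.

**Motion along the Curve.** The matrix $\Xi=\Xi_0$ is diagonal, with
$$\Xi_{44}=\frac{\eta^2C_{44}}{(1+\Phi_{44})\,G_{44}^2}.$$
We have $b_f'^\top\Xi b_f=\Xi_{33}F_v+\Xi_{44}x_1^2F_v$. Since $F_v$ is the third coordinate of $b_f$, it is annihilated by $\Pi$, and
$$\mathcal D_0(F_v)=-\Xi_{44}\,\Pi[x_1^2F_v].$$
Differentiating $\mathcal E(F_v)=0$ shows that $\Pi$ fixes $\partial_vF_v=(\alpha'/\alpha-x_1^2/2)F_v$. Hence $\partial_vF_v=-\frac12\Pi[x_1^2F_v]$. The curve $F_{v(s)}$ therefore solves the drift equation when $\dot v=2\Xi_{44}$.

Let $m=\mathbb E[x_1^2w^2]\le16\,\mathbb E[x_1^2e^{-vx_1^2}]$. Then $C_{44}\ge\phi'(1)m$ and $G_{44}\le m/4$, so $2\Xi_{44}\ge16\eta^2\phi'(1)/m$. The time needed to reach any value of $v$ is at most
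$$\int_0^\infty\frac{dv}{2\Xi_{44}}\le\frac1{\eta^2\phi'(1)}\,\mathbb E\int_0^\infty x_1^2e^{-vx_1^2}\,dv=\frac1{\eta^2\phi'(1)}<\frac6{\eta^2}.$$

Finally, $\mathbb E|F_v|\le4\,\mathbb Ee^{-vx_1^2/2}\to0$ as $v\to\infty$. Choose $v$ with $\mathbb E|F_v|\le\tau/2$, let $S$ be the time at which it is reached, and apply Theorem 4.2. ∎

### A.5 Proof of Proposition 4.5

We use the following case of the main theorem of Güntürk and Thao (2019). For every finite family of orthogonal projectors on a Euclidean space and every $\eta\in(0,1]$, there is a constant $K$ with the following property. Every sequence obtained from a vector $v$ by repeatedly applying maps $I-\eta A$, with $A$ chosen arbitrarily from the family, has total length at most $K\|v\|$.

Let $A_t$ project onto the span of the weak learners at $f_t$. Only finitely many such projectors are possible. With $r_t=\mathbf y-f_t$, the fitted correction is $A_tr_t+e_t$, where $A_te_t=e_t$ and $\|e_t\|^2\le2\epsilon$. Thus $r_{t+1}=(I-\eta A_t)r_t-\eta e_t$.

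Given a unit vector $v_T$, define $v_t=(I-\eta A_t)v_{t+1}$ backwards in time. Then
$$v_T^\top r_T=v_0^\top r_0-\sum_{t<T}(v_{t+1}-v_t)^\top e_t\le\|r_0\|+K\sqrt{2\epsilon}.$$
Maximizing over $v_T$ proves the claim. ∎

## Appendix B. Proofs for Section 5

### B.1 A Matrix Inequality

*Overview.* The following lemma provides the quadratic form in our Lyapunov function. For $\eta=\lambda=0$ and invertible $M$, the matrix $PM$ below is the orthogonal factor in the polar decomposition of $M$.

**Lemma B.1.** *Let $M\in\mathbb R^{p\times p}$ with $\|M\|\le\Lambda$, let $\eta\Lambda\le1/8$, and let $\lambda\in(0,1]$. Define*
$$R=I-\tfrac\eta2M,\qquad Q=MR^{-1},\qquad P=\tfrac\eta2I+(QQ^\top+\lambda^2I)^{-1/2},\qquad N=M^\top PM.$$
*Then:*

*(a) For all $g$, we have $g^\top(I-PM)g-\frac\eta2g^\top(M-N)g\ge0$.*

*(b) $\operatorname{tr}(N-M)\ge\|M-M^\top\|_F^2/(20\Lambda)-2p\lambda$.*

*(c) $\|PM\|=O(1)$, $\|P\|=O(\lambda^{-1})$, and $P$ is $O(\lambda^{-2})$-Lipschitz in $M$, with constants depending only on $p,\eta,\Lambda$.*

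*Proof.* Let $P_0=(QQ^\top+\lambda^2I)^{-1/2}$. Then $\|P_0Q\|\le1$ and $I-PM=(I-P_0Q)R$. We also have
$$\|R\|\le\tfrac{17}{16},\qquad\|Q\|\le\tfrac{16}{15}\Lambda,\qquad R^{-1}=I+\tfrac\eta2Q.$$

**Part (a).** The left side equals $g^\top R^\top(I-PM)g=(Rg)^\top(I-P_0Q)(Rg)\ge0$.

**Part (b).** Let $|Q|=(Q^\top Q)^{1/2}$ and $Y=|Q|-Q$. Since $s^2/\sqrt{s^2+\lambda^2}\ge s-\lambda$ for $s\ge0$, we have $Q^\top P_0Q\succeq|Q|-\lambda I$. The identity $N-M^\top=R^\top(Q^\top P_0Q-Q^\top)R$ then gives
$$\operatorname{tr}(N-M)\ge\operatorname{tr}(YRR^\top)-2p\lambda.$$

Let $u_i$ be an orthonormal eigenbasis of $|Q|$, with eigenvalues $s_i$. Since $\|Qu_i\|=s_i$,
$$\|Yu_i\|^2=2s_i^2-2s_iu_i^\top Qu_i=2s_i\,u_i^\top Yu_i.$$
Hence $u_i^\top Yu_i\ge15\|Yu_i\|^2/(32\Lambda)$. The matrix $R_0=(I+\frac\eta2|Q|)^{-1}$ is diagonal in this basis, with entries in $[15/16,1]$. Therefore
$$\operatorname{tr}(YR_0^2)\ge0.41\,\|Y\|_F^2/\Lambda.$$
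Also, $R-R_0=\frac\eta2RYR_0$, so $\|RR^\top-R_0^2\|_F\le1.1\,\eta\|Y\|_F$. Since $\eta\le1/(8\Lambda)$, we obtain
$$\operatorname{tr}(YRR^\top)\ge0.27\,\|Y\|_F^2/\Lambda.$$

Finally, $R^\top QR=M-\frac\eta2M^\top M$, so $M-M^\top=R^\top(Y^\top-Y)R$. This gives $\|M-M^\top\|_F^2\le5.1\,\|Y\|_F^2$, and (b) follows.

**Part (c).** The first two bounds are immediate. For the third, $P_0$ is the upper left block of the function $s\mapsto(s^2+\lambda^2)^{-1/2}$ applied to the symmetric matrix $\left(\begin{smallmatrix}0&Q\\Q^\top&0\end{smallmatrix}\right)$. This scalar function is $\lambda^{-2}$-Lipschitz, so it is $\lambda^{-2}$-Lipschitz on symmetric matrices in the Frobenius norm. The map $M\mapsto Q$ is Lipschitz. ∎

### B.2 Proof of Theorem 5.1

*Overview.* We analyze one round from an arbitrary predictor. A descent inequality gives part 2. A second-order expansion and Lemma B.1 give a sharper inequality when the multicalibration error is small. We combine the two in a Lyapunov function that is uniformly close to $V$.

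**One Round.** Fix $f=f_t$. Let $\Delta$ denote the change of a quantity in this round, and let $\mathbb E_t$ be the expectation over the batch and $\omega_t$. Constants depend only on $p,B,\rho,\eta$. For the log-loss under (S), the quantities $\mathcal E$, $C$ and $J$ are bounded and Lipschitz over all predictors, and (2) holds uniformly. Set
$$H=(C+\rho I)^{-1/2},\qquad g=H\mathcal E,\qquad M=HJH,\qquad d=\eta H^{-1}\theta_t,\qquad a^2=\|g\|^2+\frac1n.$$
Then $\|M\|\le\Lambda:=5B^2/(4\rho)$ and $\eta\Lambda\le1/8$. Moreover,
$$\|M-M^\top\|_F\ge\|\mathcal W\|_F/(B^2+\rho).$$

The vector $\zeta=H(\widehat{\mathcal E}-\mathcal E+\sqrt{\rho/n}\,\omega_t)$ has mean zero and covariance $(I-gg^\top)/n$. By (6), $d=\eta(I+Z)(g+\zeta)$ for a matrix $Z$ with $\|Z\|=O(\|\widehat C-C\|)$. Both $\zeta$ and $Z$ are bounded, and their $L^k$ norms are $O(n^{-1/2})$ for each fixed $k$. Consequently, $d=\eta g+e$, where
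$$\|e\|_{L^k}=O(n^{-1/2}),\qquad\mathbb E_te=O(a^2),\qquad\mathbb E_t[ee^\top]=\frac{\eta^2}nI+O(a^3).\tag{13}$$

**Descent.** Write $\delta=\eta\theta_t$. The update (1) satisfies $|\Delta f|\le B\|\delta\|$ and $|\Delta f-\delta^\top b_f|\le B^2\|\delta\|^2/2$. Since $|r_f|\le1$ and $\phi'\le1/4$,
$$\Delta V\le-\mathcal E^\top\delta+\tfrac58B^2\|\delta\|^2\le-g^\top d+\tfrac\Lambda2\|d\|^2\le-\tfrac\eta2\|g\|^2+O(\|e\|^2).$$
Thus
$$\mathbb E_t\Delta V\le-\tfrac\eta2\|g\|^2+O(1/n).\tag{14}$$
Summing over rounds proves part 2.

**Second-Order Expansion.** By (9) with $\mu=1$, and because $J=G-\mathbb E[r_fb'_fb_f^\top]$,
$$\Delta V=-g^\top d+\tfrac12d^\top Md+O(\|d\|^3).$$
The midpoint update is needed here: the plain update would give $HGH$ in place of $M$. By (2),
$$\Delta g=-Md+O\big((\|g\|+\|d\|)^2\big).$$

Let $\lambda=n^{-1/8}$, take $P$ and $N$ from Lemma B.1, and define $\Psi(f)=\frac12g^\top Pg\ge0$. By Lemma B.1(c),
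$$\Delta\Psi=-g^\top PMd+\tfrac12d^\top Nd+O\big(\lambda^{-2}(\|g\|+\|d\|)^3\big).\tag{15}$$
Substituting (13) gives
$$\mathbb E_t\Delta(V-\Psi)=-\eta g^\top(I-PM)g+\frac{\eta^2}2g^\top(M-N)g-\frac{\eta^2}{2n}\operatorname{tr}(N-M)+O(\lambda^{-2}a^3).$$
By Lemma B.1(a) and (b), there is $c>0$ such that
$$\mathbb E_t\Delta(V-\Psi)\le-\frac cn\|\mathcal W\|_F^2+O\Big(\frac\lambda n+\lambda^{-2}a^3\Big).\tag{16}$$
Since $PM$ and $N$ are bounded, (13) and (15) also give
$$\operatorname{Var}_t\Psi(f_{t+1})=O\big(a^2/n+\lambda^{-4}a^6\big).\tag{17}$$

**The Lyapunov Function.** Let $\chi(s)=\lambda^6(1-e^{-s/\lambda^6})$ for $s\ge0$, and define
$$U=V-(1-K_0\lambda)\,\chi(\Psi).$$
The constant $K_0\ge1$ is chosen below, and the implicit constants do not depend on it. We take $n$ so large that $K_0\lambda\le1$, and hence $V-\lambda^6\le U\le V$. We claim that
$$\mathbb E_t\Delta U\le-\frac cn\|\mathcal W\|_F^2+O\Big(\frac{K_0\lambda}n\Big).\tag{18}$$

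*Case 1: $\|g\|^2>6\lambda^6/\eta$.* By (14),
$$\mathbb E_t\Delta U\le\mathbb E_t\Delta V+\lambda^6\le-2\lambda^6+O(1/n).$$
Since $1/n=\lambda^8$ and $\mathcal W$ is bounded, (18) holds for large $n$.

*Case 2: $\|g\|^2\le6\lambda^6/\eta$.* Now $a=O(\lambda^3)$. The error term in (16) is therefore $O(\lambda a^2)$, and the variance in (17) is $O(\lambda^8a^2)$. We expand $\chi$ around $\mathbb E_t\Psi(f_{t+1})$, using $|\chi''|\le\lambda^{-6}$, and then apply the mean value theorem. This gives
$$\mathbb E_t\Delta\chi(\Psi)\ge\chi'(\bar s)\,\mathbb E_t\Delta\Psi-O(\lambda^2a^2),$$
where $\bar s$ lies between $\Psi(f_t)$ and $\mathbb E_t\Psi(f_{t+1})$. In particular, $0\le\bar s=O(\lambda^{-1}a^2)$.

Let $\beta=(1-K_0\lambda)\chi'(\bar s)\in[0,1]$. Since $0\le1-\chi'(\bar s)\le\bar s/\lambda^6$,
$$1-\beta\ge K_0\lambda,\qquad\frac{1-\beta}n\le\frac{K_0\lambda}n+O(\lambda a^2).$$
By (14), (16) and the boundedness of $\mathcal W$,
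$$\begin{aligned}\mathbb E_t\Delta U&\le\beta\,\mathbb E_t\Delta(V-\Psi)+(1-\beta)\,\mathbb E_t\Delta V+O(\lambda a^2)\\&\le-\frac cn\|\mathcal W\|_F^2-\frac\eta2K_0\lambda\|g\|^2+O(\lambda\|g\|^2)+O\Big(\frac{K_0\lambda}n\Big).\end{aligned}$$
For a sufficiently large $K_0$, the terms in $\|g\|^2$ have a nonpositive sum. This proves (18).

**Summing over Rounds.** Summing (18) and using $V-\lambda^6\le U\le V$ yields
$$\mathbb EV(f_T)+\frac cn\sum_{t<T}\mathbb E\|\mathcal W(f_t)\|_F^2\le V(f_0)+n^{-3/4}+KTn^{-9/8}.$$
Both terms on the left are nonnegative, so parts 1 and 3 follow. ∎

### B.3 Proof of Corollary 5.2

The Wronskian of $h_j\cos u$ and $h_k\sin u$ is $h_jh_k$, and $\phi(u)$ is itself a weak learner. Writing $q=\sum_{j,k}a_{jk}h_jh_k$, we have, for every $f$,
$$\mathbb E\big(q-\phi(f)\big)^2=\sum_{j,k}a_{jk}\,\mathbb E[r_fh_jh_k]-\mathbb E[r_f\phi(f)]\le\|a\|_F\|\mathcal W(f)\|_F+\|\mathcal E(f)\|.$$
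Average this inequality over the rounds, and apply Jensen's inequality together with parts 2 and 3 of Theorem 5.1. ∎
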